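\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\title{Spurious Clustering of High-dimensional Gaussian Noise\\ with Feature Weights: Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
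\begin{document}
\maketitle

\begin{abstract}
Feature weighted clustering learns a distance and a partition from the same data. We determine when noise alone lets the two fit perfectly. Call a partition of $n$ points separable if some nonnegative feature weights make every within-cluster distance smaller than every between-cluster distance. For data with $o(n)$ arbitrary features and $p$ independent Gaussian noise features, we show that a partition fixed in advance becomes separable at a value of $p$ given, up to $o(n^2)$, by a variational formula. For pure noise and $K\ge2$ clusters of equal size $m\ge2$, we find the threshold to leading order in every regime. It is $\alpha_Kn^2$ for fixed $K$, where $\alpha_K<1/2$ is explicit and strictly below the Gaussian perceptron prediction. It is $2n(m-1)\log K$ whenever $K\to\infty$. The entropy weights of the weighted blurring mean shift, computed from such a partition with a small regularization parameter, already separate it when $p\ge Cnm\log n$. For $p\ge(1+\gamma)n^2$, suitable fixed weights and a small bandwidth make Gaussian blurring carry the noise to the centroids of any prescribed partition into equal clusters.
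\end{abstract}

\section{Introduction}
Many clustering methods for high-dimensional data replace the Euclidean distance by
\[\|x-y\|_w^2=\sum_lw_l(x_l-y_l)^2,\qquad w_l\ge0,\]
and learn the weights together with the clusters \citep{fm04,wt10,cpdx20}. The Weighted Blurring Mean Shift (WBMS) of \citet{cpd21} combines this idea with mean shift \citep{cheng95}. Its aim is to obtain the clusters, their number and the relevant features at once, from data in which most features are noise.

This aim raises a question of identifiability. Every noise feature brings a free weight, and enough free weights may fit any partition. One therefore needs to know how many noise features it takes before clusters that are perfectly separated in a learned distance can be entirely artificial. The theory of sparse clustering \citep{jkw17,egv25} says how strong a true signal must be to be found. We study the complementary question, and obtain sharp answers for Gaussian noise.

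Questions of this type go back to the capacity of the perceptron \citep{cover65,gardner88}, whose modern form is the statistical dimension of a cone \citep{almt14}. \citet{bkn18} ask what linear projections can find in noise. Fitting diagonal weights to given similar and dissimilar pairs appears in \citet{xing02}, and \citet{chen15} bound the probability that random vectors can be rescaled to a tight frame. We know of no earlier sharp threshold for separating a partition with feature weights. The perceptron results do not apply, because the $\binom n2$ distances contributed by one feature are quadratic functions of only $n$ random numbers.

The closest techniques come from ellipsoid fitting. \citet{bm23} compared quadratic measurements with Gaussian ones, following \citet{ms22}, and the exact threshold was then established by \citet{mw26}, \citet{ks26} and \citet{dlc26}. We borrow this comparison, and the idea of performing it conditionally on a low-rank part \citep{wen25,mw26}. Splitting a vector into sparse and flat parts is also a known device \citep{rv08}, and it is used in that literature. Our problem has two additional difficulties. The partition forces a low-rank part that does not vanish, and this changes the threshold. With many clusters the threshold is $o(n^2)$, too small for the comparison to detect, so a different proof is needed.

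Our contributions are the following. The noise features are independent and Gaussian throughout.
\begin{itemize}
\item In Section~\ref{general}, we find the threshold, up to $o(n^2)$, for any partition fixed in advance and any $o(n)$ additional features. The weights are unrestricted and the separation is exact.
\item In Section~\ref{few}, we evaluate it as $\alpha_Kn^2$ for pure noise and a fixed number $K$ of equal clusters.
\item In Section~\ref{many}, we prove that for pure noise and $K\to\infty$ clusters of size $m$ it is $(2+o(1))\,n(m-1)\log K$. The size $m\ge2$ may be bounded or grow at any rate.
\item In Sections~\ref{entropy} and~\ref{blur}, we show that each of the two updates of WBMS, with suitable parameters, can confirm a prescribed partition of pure noise into equal clusters. These statements treat the updates separately. They do not describe the trajectory of the full algorithm.
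\end{itemize}

\subsubsection*{A Motivating Example}
Split $n$ points into $n/2$ pairs, and then give them $p$ independent standard normal features. If $p\ge(2+\gamma)n\log n$, then with high probability some weights make all partners closer than all non-partners. If $p\le(2-\gamma)n\log n$, no weights do. For clusters of $20$ points, the average size in the first simulation of \citet{cpd21}, the threshold is asymptotically $38n\log n$. With $(1+\gamma)n^2$ features, all partitions are separable simultaneously. Such dimensions occur in practice: the GLIOMA, nci9 and Lymphoma data of that paper have $(n,p)=(50,4434)$, $(60,9712)$ and $(62,4026)$, all with $p>n^2$. Real genes are correlated, so these numbers only indicate the scale.

\section{Separating a Partition with Feature Weights}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the sum of absolute entries, and $t_\pm=\max(\pm t,0)$. The variable $g$ is standard normal and independent of everything else, $\Phi$ is its distribution function, and $\bar\Phi=1-\Phi$. ``Whp'' means with probability tending to one as $n\to\infty$. Constants $c,C>0$ may change from line to line and may depend on parameters that are held fixed.

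\subsection{Motivation}
Given data points $x_i$ and a kernel profile $\mathsf k$, WBMS starts from $y_i=x_i$ and alternates
\begin{equation}\label{wbms}
y_i\leftarrow\frac{\sum_j\mathsf k(\|y_i-y_j\|_w^2/h)\,y_j}{\sum_j\mathsf k(\|y_i-y_j\|_w^2/h)},\qquad
w_l\propto\exp\Big\{-\frac1{n\lambda}\sum_i(x_{il}-y_{il})^2\Big\}.
\end{equation}
The ideal weights for a partition put all within-cluster squared distances below $h$ and all others above $h$. With the flat kernel $\mathsf k=\mathbf 1_{[0,1]}$, one blurring step then sends every point to its cluster centroid. This is the strict threshold separation of \citet{bbv08}, under which single, average and complete linkage also produce the partition.

\subsection{Formulation}
The data matrix has $s$ deterministic columns $\xi_1,\dots,\xi_s\in\R^n$ and $p$ independent noise columns $z_1,\dots,z_p\sim\mathcal N_n(0,I)$. For weights $v,w\ge0$ put
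\[d_{ij}=\sum_{k=1}^sv_k(\xi_{ik}-\xi_{jk})^2+\sum_{l=1}^pw_l(z_{il}-z_{jl})^2.\]
Let $\Pi$ be a partition of the points other than the two trivial ones. Set $\sigma_{ij}=-1$ for pairs within a cluster and $\sigma_{ij}=1$ for pairs between clusters. We call $\Pi$ \emph{separable} if there are $v,w\ge0$ and $h$ with
\[\sigma_{ij}(d_{ij}-h)>0\quad\text{for all }i<j.\]
Standardizing the columns or normalizing the weights does not affect separability, and adding columns preserves it.

When $\Pi$ has $K$ clusters of size $m$, we denote by $P_B$ the orthogonal projection onto the centered vectors that are constant on clusters. We denote by $P_W$ the projection onto the vectors with zero sum on each cluster. There are $W=n(m-1)/2$ within-cluster pairs among the $N=\binom n2$ pairs, and $N/W\le2K$.

\subsection{Detecting Non-separability}
Let $\Sym$ be the space of symmetric $n\times n$ matrices, and let $G$ be a standard Gaussian element of $\Sym$. The matrices $a_l=(z_lz_l^\top-I)/\sqrt2$ are centered and isotropic in $\Sym$. We write $a$ for an independent copy. Define
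\[\cL=\{M\in\Sym:M\mathbf 1=0,\ \tr M=0\},\qquad
\cC=\{M\in\cL:\sigma_{ij}M_{ij}\ge0\ (i\ne j),\ \xi_k^\top M\xi_k\ge0\ (k\le s)\}.\]
A \emph{certificate} is a nonzero $M\in\cC$ with $\ip{a_l}M\ge0$ for all $l$.

\begin{lem}\label{dual}
$\Pi$ is separable if and only if there is no certificate. If $(v,w,h)$ separates $\Pi$, then for all $M\in\cC$,
\begin{equation}\label{slack}
\sum_{i<j}|M_{ij}|\,|d_{ij}-h|\le-\sqrt2\sum_lw_l\ip{a_l}M.
\end{equation}
\end{lem}
\begin{proof}
If $M\mathbf 1=0$, then $\sum_{i<j}M_{ij}(x_i-x_j)^2=-x^\top Mx$ and $\sum_{i<j}M_{ij}=-\tr M/2$. This gives \eqref{slack}, so a certificate rules out separation. Conversely, suppose the strict inequalities are infeasible. Motzkin's theorem of the alternative gives multipliers $\theta_{ij}\ge0$, not all zero, with $\sum\theta_{ij}\sigma_{ij}=0$ and $\sum\theta_{ij}\sigma_{ij}(x_i-x_j)^2\le0$ for every column $x$. Put $M_{ij}=\sigma_{ij}\theta_{ij}$ and choose the diagonal so that $M\mathbf 1=0$.
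\end{proof}

We now define the threshold. Let $\Theta$ be a square integrable function of $G$ with values in $\cC$, and put
\[\mu=\E\Theta,\quad\varrho^2=\E|\Theta-\mu|^2,\quad\|\Theta\|^2=|\mu|^2+\varrho^2,\quad\zeta(\Theta)=\big\|(\ip a\mu+\varrho g)_-\big\|_{L^2}.\]
The \emph{capacity} of the cone is
\begin{equation}\label{cap}
p_*(\cC)=\sup_{\Theta\ne0}\frac{(\E\ip G\Theta)^2}{\zeta(\Theta)^2},\qquad p_*(\{0\})=0.
\end{equation}
If $a$ were Gaussian, $p_*$ would be twice the statistical dimension of $\cC$.

Three elementary facts will be used. First, $X=\ip a\mu+\varrho g$ is centered with $\E X^4\le15(\E X^2)^2$, so H\"older's inequality gives
\begin{equation}\label{eighth}
\|X_-\|_{L^2}\ge\E X_-\ge\tfrac18(|\mu|^2+\varrho^2)^{1/2}.
\end{equation}
Second, $\|X_-\|_{L^2}$ is convex in $(\mu,\varrho)$ and even in $\varrho$. It is thus nondecreasing in $\varrho\ge0$, and $\zeta$ is convex in $\Theta$. Third, $\zeta^2\ge\varrho^2/2$ by Jensen's inequality, and $|\E\ip G\Theta|\le\varrho\sqrt{\dim\cL}$. Hence $p_*\le2\dim\cL<n^2$ for every closed convex cone in $\cL$.

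\subsection{Entropy Weights Confirm a Prescribed Partition}\label{entropy}
Before optimizing over all weights, we consider those produced by \eqref{wbms} when each $y_i$ is the centroid of the cluster of $x_i$.

\begin{thm}\label{thm:entropy}
There are absolute constants $\beta,C>0$ with the following property. Let $s=0$, standardize each column to mean zero and squared norm $n$, and fix a partition into $K\ge2$ clusters of size $m\ge2$. Let $w$ be given by \eqref{wbms}, with the $y_i$ at the cluster centroids and $\lambda=\sqrt K/(\beta n)$. If $p\ge Cnm\log n$, then whp $w$ separates the partition.
\end{thm}
\begin{proof}
A standardized column $x$ is uniform on a sphere in $\mathbf 1^\perp$. Put $B=|P_Bx|^2$ and $Y=(B-\E B)/\sqrt K$, so that its weight is proportional to $e^{\beta Y}$. The ratio $B/n$ has the beta law with parameters $(K-1)/2$ and $(n-K)/2$, which gives $\E B\le K$ and $\E Y^2\ge1/3$. Since $\sqrt B$ is $1$-Lipschitz, concentration on the sphere shows that $Y$ is uniformly subexponential. We can therefore fix $\beta>0$ with $\E e^{16\beta Y}\le2$ and $\E Ye^{\beta Y}\ge\beta/4$.

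The average of $(x_i-x_j)^2$ is $2(n-B)/(n-K)$ over within pairs and $2n/(n-1)$ over all pairs. Hence
\begin{equation}\label{gap}
\operatorname*{ave}_{\text{between}}(x_i-x_j)^2-\operatorname*{ave}_{\text{within}}(x_i-x_j)^2=\frac N{N-W}\cdot\frac{2\sqrt K}{n-K}\,Y.
\end{equation}
By symmetry, $\E e^{\beta Y}(x_i-x_j)^2$ takes one value on within pairs and another on between pairs. By \eqref{gap}, the second exceeds the first by at least $\beta\sqrt K/(2n)$.

These variables have bounded eighth moments. By the Fuk--Nagaev inequality \citep{nagaev79}, an average of $p$ copies deviates by $t$ from its mean with probability at most $C'p^{-7}t^{-8}+2e^{-cpt^2}$. For $t=\beta\sqrt K/(5n)$ and $C$ large, this is $O(n^{-3})$. A union bound over the pairs finishes the proof.
\end{proof}
Thus the partition determines weights, and one flat-kernel step from the data with those weights returns the same partition. \citet{ssl25} observed a related abundance of fixed points for unweighted $k$-means.

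\section{Theoretical Properties and Sharp Thresholds}
\subsection{Auxiliary Results}
Let $Aw=\sum_lw_la_l$. We use Theorem~1 of \citet{alpt11} in the following form. Suppose $p\ge d$ independent isotropic vectors in $\R^d$ have uniformly subexponential marginals, and their largest norm is $O(\sqrt d)$ outside an event of probability $e^{-\sqrt d}$. Then the matrix they form has norm $O(\sqrt p)$ with probability at least $1-2e^{-c\sqrt d}$. The $a_l$ satisfy these conditions when $p\asymp n^2$, and $\E\op A^4$ is polynomial in $n$. Since deleting columns reduces the norm, for all $p=O(n^2)$ we have
\begin{equation}\label{norm}
\op A\le Cn\ \text{ whp},\qquad\E\op A^2\le Cn^2.
\end{equation}
The next four lemmas are proved in the Appendix. In the first two, $G_1,\dots,G_p$ are independent copies of $G$, independent of the noise.

\begin{lem}\label{replace}
(i) For all $\mu,\nu\in\Sym$,
\[\big|\E e^{\mathrm i\ip a{\mu+\nu}}-e^{-|\nu|^2/2}\,\E e^{\mathrm i\ip a\mu}\big|\le|\ip\mu\nu|+\sqrt2\op\nu(|\mu|+|\nu|).\]
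(ii) Given $R,\delta>0$, there is $\varepsilon>0$ such that the following holds for large $n$ and $n^2/R\le p\le Rn^2$. Let $|\mu|\le R$, and let $\cU$ be a nonempty compact set of matrices $\nu$ with $|\nu|\le R$, $\op\nu\le\varepsilon$ and $|\ip\mu\nu|\le\varepsilon$. Let $f\ge0$ be $1$-Lipschitz with $f(0)\le R$, and put
\[\Lambda=\min_{\nu\in\cU}\frac1p\sum_lf(\ip{a_l}{\mu+\nu})^2,\qquad
\Lambda'=\min_{\nu\in\cU}\frac1p\sum_lf(\ip{a_l}\mu+\ip{G_l}\nu)^2.\]
Then $|\E\Lambda-\E\Lambda'|\le\delta$.
\end{lem}

\begin{lem}\label{gordon}
Let $y\in\R^p$, let $\cU\subset\Sym$ be compact and $\mathcal S\subset\R^p$ closed, and let $\bg\sim\mathcal N_p(0,I)$ be independent of $G$. Put
\[\mathcal D=\min_{\nu\in\cU}\dist\big((y_l+\ip{G_l}\nu)_l,\mathcal S\big),\qquad
\mathcal D'=\min_{\nu\in\cU}\big(\dist(y+|\nu|\bg,\mathcal S)-\ip G\nu\big)_+.\]
Then $\P(\mathcal D<1)\le2\P(\mathcal D'\le1)$. If $\cU$ and $\mathcal S$ are convex, also $\P(\mathcal D>1)\le2\P(\mathcal D'\ge1)$.
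\end{lem}

For the remaining lemmas, let $U,V$ be independent standard Gaussian $q\times p$ matrices, with $n/4\le q\le n$ and $p\le n^2$. Put $Z(w)=U\diag(w)V^\top$. Split $\{1,\dots,q\}$ into consecutive \emph{groups} of $r$ indices, the last possibly incomplete. For a probability vector $\pi$, define
\[\omega_j(\pi)=\min_\beta\sum_l\pi_l\Big(V_{jl}-\sum_{j'}\beta_{j'}V_{j'l}\Big)^2,\]
where $j'$ runs over the indices preceding $j$ in its group. Call $\pi$ \emph{$\ell$-flat} if $\max_l\pi_l\le1/\ell$.

Let $T_k(w)$ be the distance from $w$ to the $k$-sparse vectors. For $|w|\le1$ with $T_k(w)>0$, delete the $k$ entries of largest modulus, square the rest, and normalize. We call the result the \emph{tail distribution} $\pi$. It satisfies $\pi_l\le1/((k+1)T_k(w)^2)$. Condition on $V$ and expose, row by row, the entries of $Z(w)$ in the columns of one group. Then
\begin{equation}\label{cond}
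Z_{ij}(w)\text{ is conditionally Gaussian with variance at least }T_k(w)^2\,\omega_j(\pi).
\end{equation}

\begin{lem}\label{flat}
Fix $\varepsilon\in(0,1)$. Whp, for every $\ell$-flat $\pi$, at most $\varepsilon q$ indices $j$ have $\omega_j(\pi)<\lambda_0$. This holds with some $\lambda_0(\varepsilon)>0$ if $\ell=r=1$. It holds with $\lambda_0=1-\varepsilon$ if $\ell\to\infty$ is an integer and $r=o(\ell)$.
\end{lem}

\begin{lem}\label{spread}
Fix $c_0>0$. Let $p\le n^2$ and $s=o(n)$, and let $\cE$ be a deterministic set of at least $c_0n^2$ pairs. There is $\delta>0$ such that whp
\[\sum_{ij\in\cE}|d_{ij}-h|\ge\delta n^2\qquad\text{for all }(v,w,h)\text{ with }|w|=1\text{ and }|w|_1\le\delta n.\]
\end{lem}

\subsection{The Threshold for a General Partition}\label{general}
\begin{thm}\label{thm:general}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $p\ge p_*(\cC)+\gamma n^2$ and $n$ is large, then $\Pi$ is separable with probability at least $1-e^{-cn^2}$, where $c=c(\gamma)$. Consequently, whp all partitions satisfying this inequality are separable simultaneously.
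\item[(b)] If $s=o(n)$, $\Pi$ does not depend on the noise, and $p\le p_*(\cC)-\gamma n^2$, then whp $\Pi$ is not separable.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Part (a).} We rule out certificates, using only that $\cC$ is a closed convex cone in $\cL$. We may take $p=\lceil p_*+\gamma n^2\rceil\le3n^2$, so that $\sqrt{p_*}\le(1-\gamma/6)\sqrt p$. Choose $T\ge1$ and then $\eta>0$ with $4/T+T\sqrt\eta\le\gamma/100$. The constant $\varepsilon$ is chosen last.

Take an $\varepsilon$-net, of size $e^{C_\varepsilon n}$, of the matrices of rank at most $\varepsilon^{-2}$ in the unit ball of $\Sym$. For $\mu$ in the net, let
\[\cU_\mu=\{\nu:\mu+\nu\in\cC,\ |\mu+\nu|=1,\ \op\nu\le3\varepsilon,\ |\ip\mu\nu|\le3\varepsilon\}.\]
Every unit $M\in\cC$ lies in some $\mu+\cU_\mu$: take $\mu$ within $\varepsilon$ of the part of $M$ with eigenvalues of modulus above $\varepsilon$. Fix $\mu$ with $\cU_\mu\ne\emptyset$. Put $\varrho^2=1-|\mu|^2$, $X=\ip a\mu+\varrho g$ and $\zeta_\mu=\|X_-\|_{L^2}\ge1/8$. On $\cU_\mu$ we have $\big||\nu|-\varrho\big|\le\sqrt{6\varepsilon}$.

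Let $\hat\nu(G)$ maximize $\ip G\nu$ over $\cU_\mu$, and put $\Theta=\mu+\hat\nu$. The mean $\bar\nu=\E\hat\nu$ satisfies $\op{\bar\nu}\le3\varepsilon$ and $|\ip\mu{\bar\nu}|\le3\varepsilon$. Also $\E|\Theta-\E\Theta|^2=\varrho^2-|\bar\nu|^2+O(\varepsilon)$. Lemma~\ref{replace}(i) and the bounded fourth moments give $\zeta(\Theta)=\zeta_\mu+o_\varepsilon(1)$, uniformly in $n$ and $\mu$. By \eqref{cap},
\[\E\max_{\cU_\mu}\ip G\nu\le\sqrt p\,\big(\zeta_\mu-\gamma/48+o_\varepsilon(1)\big).\]
This maximum is $2$-Lipschitz in $G$, so it is within $o(n)$ of its mean whp.

Put $f(t)=\min(t_-,1)$, $\mathcal S=\{t:\sum_lf(t_l)^2\le\eta p\}$ and $y_l=\ip{a_l}\mu$. The map $t\mapsto\min(t_-,T)$ is $1$-Lipschitz and at most $Tf$. Moreover $\|\min(X_-,T)\|_{L^2}\ge\zeta_\mu-4/T$. The law of large numbers therefore gives, whp,
\[\dist(y+\varrho\bg,\mathcal S)\ge\sqrt p\,\big(\zeta_\mu-4/T-T\sqrt\eta-o(1)\big).\]
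For small $\varepsilon$ we obtain $\mathcal D'\ge c\sqrt p$ whp. Lemma~\ref{gordon}, applied conditionally on $y$, shows that $\Lambda'>\eta$ whp. Lemma~\ref{replace}(ii) then gives $\E\Lambda\ge\eta/4$, uniformly in $\mu$, for small $\varepsilon$ and large $n$.

Changing one column changes $\Lambda$ by at most $1/p$. McDiarmid's inequality gives $\P(\Lambda=0)\le e^{-\eta^2p/8}$. A certificate forces $\Lambda=0$ for some $\mu$, so a union bound over the net proves the first claim. The second follows because there are at most $n^n$ partitions.

\medskip\noindent\textbf{Part (b).} Adding columns if necessary, assume $\gamma n^2/2\le p\le p_*-\gamma n^2/2$.

\emph{Step 1: a stable choice of $\Theta$.} Let $J(\Theta)=\E\ip G\Theta-\sqrt p\,\zeta(\Theta)$. By \eqref{cap} and \eqref{eighth}, some $\Theta_0$ with $\|\Theta_0\|=1$ has $J(\Theta_0)\ge c_1n$, where $c_1=\gamma/64$. Let $\Theta$ maximize the strongly concave functional $J(\Theta)-\frac n2\|\Theta\|^2$. Homogeneity gives
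\[J(\Theta)=n\|\Theta\|^2,\qquad c_1\le\|\Theta\|\le1.\]
In particular $\varrho>0$. The gradient of the functional at $\Theta$ is $G+b-\lambda_1\Theta$, where $b\in\Sym$ is deterministic and $\lambda_1=n+\sqrt p\,\varrho^{-1}\partial_\varrho\zeta\ge n$. The optimality condition says that $\Theta$ is the projection of $(G+b)/\lambda_1$ onto $\cC$. Hence $\Theta$ is $n^{-1}$-Lipschitz in $G$.

Put $\nu_0=\Theta-\mu$. Gaussian concentration, with a net of the unit sphere of $\R^n$, gives whp
\[\op{\nu_0}\le Cn^{-1/2},\qquad|\ip\mu{\nu_0}|\le n^{-1/2},\qquad|\nu_0|=\varrho+o(1).\]
The Poincar\'e inequality gives $\Var\ip G{\nu_0}\le4$. Thus $\ip G{\nu_0}\ge\sqrt p\,\zeta(\Theta)+c_1^2n-o(n)$ whp.

\emph{Step 2: an approximate certificate.} Let $\kappa=c_1^2/4$, and consider the convex set
\[\cU=\{\nu:\mu+\nu\in\cC,\ |\nu|\le2,\ \op\nu\le n^{-1/4},\ |\ip\mu\nu|\le n^{-1/4}\}.\]
It contains $0$, and whp it contains $\nu_0$. We use Lemmas~\ref{replace} and~\ref{gordon} with center $(1+\kappa)\mu$, $y_l=(1+\kappa)\ip{a_l}\mu$, $f(t)=(\kappa-t)_+$ and $\mathcal S=[\kappa,\infty)^p$. Whp,
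\[\dist(y+|\nu_0|\bg,\mathcal S)\le\sqrt p\,\zeta(\Theta)+2\kappa n+o(n)<\ip G{\nu_0}.\]
So $\mathcal D'=0$ and $p\Lambda'=\mathcal D^2\le1$ whp. Taking $\nu=0$ shows that $\Lambda'$ is bounded in $L^2$. Therefore $\E\Lambda'\to0$, and hence $\E\Lambda\to0$. Whp there is thus $M=\kappa\mu+(\mu+\nu)\in\cC$ with
\begin{equation}\label{approx}
\ip{a_l}M\ge\kappa-e_l,\quad|e|=o(n),\qquad|M_{ij}|\ge\kappa|\mu_{ij}|\quad(i\ne j).
\end{equation}

\emph{Step 3: many entries of $\mu$ are large.} Let $T=8/c_1^2$, and let $\cE$ be the set of pairs with $|\mu_{ij}|\ge1/(T^2n)$. For $i\ne j$ the sign of $\Theta_{ij}$ is prescribed, so $\E|\Theta_{ij}|=|\mu_{ij}|$. Using $|G_{ij}|\le T+G_{ij}^2/T$, we get
\[\E G_{ij}\Theta_{ij}\le T|\mu_{ij}|+T^{-1}\|\Theta_{ij}\|_{L^2}.\]
Apply this outside $\cE$, and apply the Cauchy--Schwarz inequality on $\cE$ and on the diagonal. This yields
\[c_1^2n\le\E\ip G\Theta\le\sqrt n+\sqrt{\#\cE}+2n/T.\]
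Hence $\#\cE\ge c_1^4n^2/4$ for large $n$.

\emph{Step 4: conclusion.} Suppose $(v,w,h)$ separates $\Pi$. Applying \eqref{slack} to $\mu$ shows that $w\ne0$, so rescale to $|w|=1$. By \eqref{slack} and \eqref{approx},
\[\frac\kappa{T^2n}\sum_{ij\in\cE}|d_{ij}-h|+\sqrt2\,\kappa|w|_1\le\sqrt2\,|e|=o(n).\]
Lemma~\ref{spread} excludes this whp.
\end{proof}

\subsection{A Fixed Number of Clusters}\label{few}
Let $\psi(u)=\E(g+u)_+$ and $Y_K=(\chi^2_{K-1}-K+1)/\sqrt2$, independent of $g$. For $u\in\R$, define $u'$ and $\varrho_u$ by
\[\psi(u')=(K-1)\psi(u),\qquad K\varrho_u^2=\Var(g+u')_++(K-1)\Var(g+u)_+.\]

\begin{thm}\label{thm:few}
Let $s=0$, and let $\Pi$ have a fixed number $K\ge2$ of equal clusters. Then $p_*(\cC)/n^2\to\alpha_K$, where
\[\alpha_K=\max_{u\in\R}\frac{[\Phi(u')+(K-1)\Phi(u)]^2}{2K^2\,\E\big(\varrho_ug+\psi(u)Y_K\big)_+^2}.\]
Moreover,
\begin{equation}\label{gardner}
\alpha_K<\min_b\Big\{\tfrac1K\E(g+b)_+^2+\big(1-\tfrac1K\big)\E(g-b)_+^2\Big\}\le\tfrac12.
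\end{equation}
\end{thm}
The minimum in \eqref{gardner} is the constant predicted by treating the $a_l$ as Gaussian, as in the computation of \citet{gardner88} for biased patterns.

\begin{proof}
Consider pairs $\theta=(\theta_W,\theta_B)$ of nonnegative $L^2$ functions of $g$ with $\E\theta_W=(K-1)\E\theta_B$. Write $[F]=\frac1KF_W+(1-\frac1K)F_B$ for the weighted average of a quantity over the two components. Put
\[\varrho_\theta^2=[\Var\theta],\qquad X_\theta=\varrho_\theta g+(\E\theta_B)Y_K,\qquad\alpha=\sup_{\theta\ne0}\frac{[\E g\theta]^2}{2\,\E(X_\theta)_+^2}.\]
Note that $\E X_\theta^2=[\E\theta^2]$. We first show that $p_*/n^2\to\alpha$.

For the upper bound, take $p'<p_*$ and $\Theta$ with $\E\ip G\Theta>\sqrt{p'}\zeta(\Theta)$. By convexity of $\zeta$, the inequality survives averaging over the permutations that preserve $\Pi$. So assume that $\Theta$ is equivariant and $\|\Theta\|=1$. Define $\theta_W$ and $\theta_B$ as $n\E\big(|\Theta_{ij}|\,\big|\,\sqrt2\sigma_{ij}G_{ij}=g\big)$ for a within pair and a between pair, respectively. The invariant elements of $\cL$ form a line, so
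\[\mu=-(\E\theta_B)\Big(P_B-\frac{K-1}{n-K}P_W\Big).\]
It follows that $\ip a\mu$ is within $o(1)$ in $L^2$ of a copy of $-(\E\theta_B)Y_K$. It also follows that $(m-1)\E\theta_W=(n-m)\E\theta_B$, so multiplying $\theta_W$ by $1-1/m$ makes $\theta$ admissible. Counting pairs gives
\[\E\ip G\Theta=\frac n{\sqrt2}\big([\E g\theta]+o(1)\big),\qquad\varrho\ge\varrho_\theta-o(1).\]
Since $\zeta$ is nondecreasing in $\varrho$ and at least $1/8$, we conclude that $p'\le(\alpha+o(1))n^2$.

For the lower bound, truncation and rescaling reduce us to bounded $\theta$. Put $\Theta^0_{ij}=\sigma_{ij}\theta(\sqrt2\sigma_{ij}G_{ij})/n$ for $i\ne j$, using the appropriate component of $\theta$, and put $\Theta^0_{ii}=0$. By Hoeffding's inequality, the largest absolute row sum $R$ satisfies $\E R^2\to0$. Subtract $t_i+t_j$ from the off-diagonal entries to make all row sums zero; the solution has $\max|t_i|\le CR/n$. Then add $2\max|t_i|$ times the matrix with zero diagonal, between entries $1$, and within entries $-(n-m)/(m-1)$. The result lies in $\cC$ and is within $CR$ of $\Theta^0$. Its ratio in \eqref{cap}, divided by $n^2$, tends to the ratio of $\theta$.

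Next we show that $\alpha=\alpha_K$. Fix the two means and $\varrho_\theta>0$. Among pairs $(c(g+u')_+,c(g+u)_+)$ with these means, the weighted variance varies continuously from $0$ to $\infty$ with $c$. So one such pair has the prescribed variance. It maximizes $[\E g\theta]$, because $c(g+u)_+$ maximizes $(g+u)\theta-\theta^2/(2c)$ pointwise over $\theta\ge0$. Scaling to $c=1$ and using $\E g(g+u)_+=\Phi(u)$ gives the formula. By \eqref{eighth}, the ratio tends to zero as $u\to\pm\infty$, so the maximum is attained.

Finally we prove \eqref{gardner}. Let $c=\E\theta_B>0$ and $H(y)=\E(y+\varrho_\theta g)|y+\varrho_\theta g|$. The function $H$ is odd, with $H''>0$ on $(0,\infty)$. Therefore
\[\E X_\theta|X_\theta|=\int_0^\infty H''(t)D(t)\,dt,\qquad D(t)=\E(cY_K-t)_+-\E(-cY_K-t)_+.\]
Here $D(0)=D(\infty)=0$. With $k=K-1$, the ratio of the $\chi^2_k$ densities at $k+t$ and $k-t$ is $(\frac{k+t}{k-t})^{k/2-1}e^{-t}$ for $t<k$, and infinite for $t>k$. It starts below one and crosses one once. So $D$ is first concave and then strictly convex, which forces $D>0$ on $(0,\infty)$. Hence $2\E(X_\theta)_+^2>[\E\theta^2]$. For every $b$, the constraint on the means gives
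\[[\E g\theta]=\tfrac1K\E(g+b)\theta_W+\big(1-\tfrac1K\big)\E(g-b)\theta_B.\]
The Cauchy--Schwarz inequality now proves the strict inequality, and $b=0$ gives the bound $1/2$.
\end{proof}

\subsection{Many Clusters}\label{many}
\begin{thm}\label{thm:many}
Let $s=0$ and fix $\gamma\in(0,1)$. Let $\Pi$ be a deterministic partition into $K$ clusters of size $m\ge2$, where $K\to\infty$ and $m$ is arbitrary.
\begin{enumerate}
\item[(a)] If $p\ge(1+\gamma)\,2n(m-1)\log K$, then whp $\Pi$ is separable.
\item[(b)] If $p\le(1-\gamma)\,2n(m-1)\log K$, then whp $\Pi$ is not separable.
\end{enumerate}
\end{thm}
\begin{proof}
Write $L=\log K$. By monotonicity we may take $p=(1\pm\gamma)4WL$, up to rounding, so $p=o(n^2)$. Put
\[Y_l=W^{-1/2}\sum_{\text{within}}z_{il}z_{jl}.\]
This equals $\ip{a_l}\nu$ for a unit matrix $\nu$ with $\op\nu\le K^{-1/2}$. By Lemma~\ref{replace}(i) it is asymptotically standard normal. All its moments are bounded.

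\medskip\noindent\textbf{Part (a).} We use the following tail bound. Let $S$ be $p^{-1/2}$ times a sum of $p$ i.i.d.\ uniformly subexponential variables with variance at most $1+o(1)$. Since $L=o(p)$, for $1\le y\le3\sqrt L$,
\begin{equation}\label{md}
\E(S-\E S-y)_+^2\le\E e^{y(S-\E S-y)}\le e^{-(1-o(1))y^2/2}.
\end{equation}

\emph{Step 1: weights that are wrong on few pairs.} Let $\varphi(y)=\min(y_+,R)$ and $\rho^2=\E\varphi(g)^2$. As $R\to\infty$, $\E g\varphi(g)/\rho\to2^{-1/2}$. Define
\[S=\frac1{\rho\sqrt p}\sum_l\varphi(Y_l)\,z_lz_l^\top.\]
For a between pair, $\E S_{ij}=0$, as one sees by changing the signs of all coordinates in one cluster. For a within pair, symmetry gives $\E S_{ij}=\rho^{-1}\sqrt{p/W}\,\E Y_1\varphi(Y_1)$. We can thus fix $R$ and $\tau\in(0,1/10)$ so that this is at least $(1+4\tau)\sqrt{2L}$ for large $K$. The terms of $Y_l$ involving $i$ or $j$ have $L^2$ norm $O(n^{-1/2})$. Hence $\Var S_{ij}\le1+o(1)$ for $i\ne j$.

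Put $b=(1+2\tau)\sqrt{2L}$ and $e_{ij}=\big(\tau\sqrt{2L}-\sigma_{ij}(b-S_{ij})\big)_+$. By \eqref{md},
\[\E|e|^2\le NK^{-(1+\tau)^2+o(1)}+WK^{-\tau^2+o(1)}=o(W).\]
The diagonal entries of $S$ have a common mean $\bar S$ and bounded variance.

\emph{Step 2: a certificate must be nearly sparse.} Let $M$ be a unit certificate. Using $\tr M=\sum_{i<j}M_{ij}=0$, we get
\[0\le\ip SM=\sum_iM_{ii}(S_{ii}-\bar S)+2\sum_{i<j}M_{ij}(S_{ij}-b)
\le O_\P(\sqrt n)+2|e|-2\tau\sqrt{2L}\sum_{i<j}|M_{ij}|.\]
Since $n\le2W$, whp every unit certificate lies in
\[\mathcal T=\Big\{M\in\Sym:|M|=1,\ \sum_{i<j}|M_{ij}|\le\sqrt W\,L^{-1/4}\Big\}.\]

\emph{Step 3: $\mathcal T$ contains no certificate.} We use the small-ball method of \citet{mendelson15}. Let $H=p^{-1/2}\sum_l\epsilon_la_l$, with independent random signs $\epsilon_l$. Split each $|H_{ij}|$, $i\ne j$, at level $\sqrt{2L}$. By \eqref{md}, the excess has second moment at most $1/K$. Treating the diagonal by the Cauchy--Schwarz inequality, we obtain
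\[\E\sup_{\mathcal T}|\ip HM|\le C\big(\sqrt n+\sqrt W\,L^{1/4}+\sqrt{N/K}\big)=o(\sqrt p).\]
Symmetrization and contraction \citep{lt91} give
\[\E\sup_{\mathcal T}\Big|\frac1p\sum_l\ip{a_l}M_--\E\ip aM_-\Big|\le\frac4{\sqrt p}\,\E\sup_{\mathcal T}|\ip HM|\to0.\]
By \eqref{eighth}, whp every $M\in\mathcal T$ has $\ip{a_l}M<0$ for some $l$. Lemma~\ref{dual} completes part (a).

\medskip\noindent\textbf{Part (b).} Discarding one cluster and decreasing $\gamma$ if necessary, assume that $K$ is even. Divide the clusters into two halves, with point sets $I,I'$ of size $q=n/2$. Let $U,V$ be the corresponding blocks of rows of the noise matrix. Suppose $(w,h)$ separates $\Pi$, with $|w|=1$. For $(i,j)\in I\times I'$, the slack
\[\Delta_{ij}=(d_{ij}-h)/2=B_{ij}-Z_{ij}(w)\]
is positive. Here $B_{ij}=t_i+t_j$ for some $t\in\R^n$, so $B$ lies in a fixed space of dimension at most $n$.

\emph{Step 1: the average slack is small.} The number $h$ exceeds the average within-cluster value of $d_{ij}$. The average $\bar\Delta$ of the slacks therefore satisfies
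\[\bar\Delta\le W^{-1/2}\sum_lw_l\tilde Y_l,\qquad\tilde Y_l=Y_l-\sqrt W\,\bar z_{I,l}\,\bar z_{I',l},\]
where the bars denote averages over $I$ and $I'$. The last term tends to zero in every $L^k$. Hence $|\tilde Y_+|^2=(1/2+o(1))p$ whp.

Let $k=\lceil W/L\rceil$ and $f=T_k(w)$. By H\"older's inequality, the $k$ largest values of $\tilde Y_l^2$ sum to at most $k^{3/4}(\sum_l\tilde Y_l^8)^{1/4}$, which is $o(W)$ whp. Thus
\[\bar\Delta\le(1+o(1))\,f\sqrt{2(1-\gamma)L}+o(1).\]
On the other hand $|w|_1\le\sqrt p=o(n)$, so Lemma~\ref{spread} gives $\bar\Delta\ge c$. For a constant $\tau=\tau(\gamma)\in(0,1/10)$, we conclude that whp every separating $(w,h)$ has
\[f\ge c/\sqrt L,\qquad\bar\Delta\le(1-3\tau)f\sqrt{2L}.\]
By Markov's inequality, at least $\tau q^2$ slacks are at most $(1-2\tau)f\sqrt{2L}$. We will show that so many small slacks cannot occur without many negative ones.

\emph{Step 2: discretization.} By \eqref{norm}, $|Z(x)|_1\le Cq^2|x|$ for all $x\in\R^p$. In particular $|B|_1\le Cq^2\sqrt L$. Approximate $w$ within $K^{-3}$ by a point $w'$ of a net of the unit ball. Approximate $B$ within $q^2K^{-3}$, in the norm $|\cdot|_1$, by a point $B'$ of a net. The number of pairs $(w',B')$ is at most
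\begin{equation}\label{netsize}
e^{C(p+n)L}\le e^{Cn^2L^2/K}.
\end{equation}
Put $f'=T_k(w')=(1+o(1))f$ and $\Delta'_{ij}=B'_{ij}-Z_{ij}(w')+f'$. For all but $q^2/K^2$ entries, we have $\Delta_{ij}\le\Delta'_{ij}\le\Delta_{ij}+2f'$.

The tail distribution $\pi$ of $w'$ is $\lfloor n/L^3\rfloor$-flat for large $K$. Use groups of size $r=\lfloor n/L^4\rfloor$, and call column $j$ \emph{good} if $\omega_j(\pi)\ge1-\tau/4$. By Lemma~\ref{flat}, all but $\tau q/4$ columns are good. Put
\[\varsigma=f'\sqrt{1-\tau/4},\qquad y=(1-\tau)\sqrt{2L},\qquad D=qr.\]
Then some complete group has the following property: among its entries in good columns, at least $\tau D/2$ satisfy $0\le\Delta'_{ij}\le y\varsigma$, and at most $q^2/K^2$ are negative.

\emph{Step 3: this property is too unlikely.} Fix a constant $x$ with $\bar\Phi(x)\le\tau/8$, and put $\eta=\bar\Phi(y+x)/4$. For large $K$ we have $\eta\ge K^{-1+\tau}$. Every Gaussian variable $X$ with standard deviation $\varsigma'\ge\varsigma$, whatever its mean, satisfies
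\begin{equation}\label{super}
\E\exp\big(\eta\mathbf 1\{0\le X\le y\varsigma\}-\mathbf 1\{X<0\}\big)\le1+2\eta\bar\Phi(x).
\end{equation}
Indeed, if $\E X\le(y+x)\varsigma'$, then $\P(X<0)\ge4\eta$, and the left side is at most $1+2\eta-4\eta(1-e^{-1})\le1$. Otherwise $\P(X\le y\varsigma)\le\bar\Phi(x)$.

Fix $w'$, $B'$ and the group, and condition on $V$. By \eqref{cond}, we may apply \eqref{super} successively to the entries in good columns. Markov's inequality bounds the probability of the property in Step~2 by
\[\exp\big(-\eta\tau D/2+q^2/K^2+2\eta\bar\Phi(x)D\big)\le\exp\big(-n^2K^{-1+\tau/2}\big).\]
This permits a union bound over \eqref{netsize} and the $O(L^4)$ groups, and proves part (b).
\end{proof}
Theorems~\ref{thm:general}--\ref{thm:many} cover all partitions into equal clusters. When $K\ge n^c$, the entropy weights of Theorem~\ref{thm:entropy} need only a constant factor more features than the best weights.

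\subsection{Gaussian Blurring with Fixed Weights}\label{blur}
We now show that spurious clusters can also be produced by the iterated Gaussian update.

\begin{cor}\label{cor:blur}
Let $s=0$ and $p\ge(1+\gamma)n^2$. Whp the following holds for every partition into $K\ge2$ clusters of size $m\ge2$. There are weights $w$ and a number $c>0$, both depending on the data and the partition, with this property. Run the first update in \eqref{wbms} with $\mathsf k(t)=e^{-t}$ and $w$ fixed. For each $\epsilon>0$ and all sufficiently small $h$, there are $\lfloor e^{c/h}\rfloor$ consecutive iterations during which every $y_i$ is within $\epsilon$ of the centroid of its cluster.
\end{cor}
\begin{proof}
Apply the proof of Theorem~\ref{thm:general}(a) to the cone $\cL$. It shows that whp the projections of the $a_l$ positively span $\cL$. We may thus choose $w\ge0$ so that $\sum_lw_la_l$ projects to a positive multiple of $P_B-\frac{K-1}{n-K}P_W$, with $\sum_lw_l=1$. The space $\cL^\perp$ is spanned by $I$ and the matrices $t\mathbf 1^\top+\mathbf 1t^\top$. So the centered weighted Gram matrix is $\lambda_WP_W+\lambda_BP_B$, with $\lambda_B>\lambda_W$. Almost surely $\lambda_W>0$.

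Let $\bar x_i$ be the centroid of the cluster of $x_i$, and let $\bar x$ be the overall mean. By induction,
\[y_i^{(t)}=\bar x+\beta_t(\bar x_i-\bar x)+\rho_t(x_i-\bar x_i),\qquad\beta_0=\rho_0=1.\]
Indeed, in such a configuration the within-cluster squared distances all equal $2\lambda_W\rho_t^2$, and the others exceed this by exactly $2(\lambda_B\beta_t^2-\lambda_W\rho_t^2)/m$. Let $k_W,k_B$ be the corresponding kernel values, and let $\Sigma=1+(m-1)k_W+(n-m)k_B$. Then
\[1-\frac{\rho_{t+1}}{\rho_t}=\frac{mk_W+(n-m)k_B}\Sigma,\qquad1-\frac{\beta_{t+1}}{\beta_t}=\frac{nk_B}\Sigma.\]
Put $c=(\lambda_B-\lambda_W)/(2m)$. As long as $\beta_t^2\ge(\lambda_B+\lambda_W)/(2\lambda_B)$, we have $k_B/k_W\le e^{-2c/h}$, and hence
\[1-\beta_{t+1}/\beta_t\le Ke^{-2c/h}(1-\rho_{t+1}/\rho_t).\]
Since $k_W\ge e^{-2\lambda_W/h}$, the sequence $\rho_t$ decreases to zero. Let $T$ be the first time at which $\rho_t\le h$. The sum of $1-\rho_{t+1}/\rho_t$ over $t<T+e^{c/h}$ is at most $\log(1/h)+2+e^{c/h}$. By induction, $\beta_t=1-o(1)$ throughout this range as $h\to0$. Also $\rho_t\le h$ for $t\ge T$, which proves the claim.
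\end{proof}

\section{Discussions}
We have found the number of Gaussian noise features at which feature weights can separate a prescribed partition. For equal clusters it ranges from $2n\log n$ for pairs to a constant multiple of $n^2$ for a few large clusters. Beyond the threshold, the existence of separating weights is no evidence for the partition, or for its number of clusters.

The spurious gaps are small. For standardized pure noise with $p\ge n$ and a fixed partition into equal clusters, \eqref{gap} shows that whp no weights summing to one produce a gap in squared distance above $C\sqrt K\log p/n$. The size of the gap is therefore informative even where its existence is not. For the same reason, further flat-kernel steps at the same bandwidth can merge the spurious centroids. Theorem~\ref{thm:entropy} and Corollary~\ref{cor:blur} use much smaller values of $\lambda$ and $h$ than the experiments of \citet{cpd21}, and they do not contradict those experiments.

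Our lower bounds concern partitions chosen independently of the noise. They do not exclude that a few partitions adapted to the noise become separable earlier. Describing those partitions, and treating correlated or non-Gaussian noise, remain open.

\appendix
\section{Proofs of the Gaussian Comparisons}
\begin{proof}[Proof of Lemma~\ref{replace}]
(i) Let $F_u=e^{\mathrm i\ip a{\mu+u\nu}}$ and $\phi(u)=\E F_u$, where $a=(zz^\top-I)/\sqrt2$. Gaussian integration by parts gives
\[\phi'(u)=-\E\big[z^\top\nu(\mu+u\nu)z\,F_u\big].\]
The quadratic form has mean $\ip\mu\nu+u|\nu|^2$ and standard deviation at most $\sqrt2\op\nu|\mu+u\nu|$. So $|\phi'(u)+u|\nu|^2\phi(u)|$ is at most the asserted bound for $0\le u\le1$. Integrating proves (i).

(ii) Replace $\cU$ by a $\rho$-net $\cU_0\subset\cU$, with $\log\#\cU_0\le C_\rho n^2$. By \eqref{norm} and its Gaussian analogue, both expectations change by at most $C\rho$. Next replace each minimum by
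\[-\frac1{\beta p}\log\sum_{\nu\in\cU_0}\exp\Big(-\beta\sum_lf(\cdot)^2\Big).\]
This costs at most $C_\rho/\beta$. Fix $\rho$ and then $\beta$ so that these errors total at most $\delta/2$.

Now exchange the $p$ summands one at a time. Conditionally on the other summands, one exchange alters the expectation by $(\beta p)^{-1}|\E\log X-\E\log X'|$, where
\[X=\int\chi(\ip a{\mu+\nu})\,dQ(\nu),\qquad X'=\int\chi(\ip a\mu+\ip G\nu)\,dQ(\nu).\]
Here $\chi=e^{-\beta f^2}$, and $Q$ is a probability measure on $\cU_0$ independent of $(a,G)$. By Jensen's inequality, $\E\log^2X$ and $\E\log^2X'$ are bounded uniformly in $Q$. We may therefore replace $\log x$ by $\log\max(x,\tau)$, and then by a polynomial on $[0,1]$, with arbitrarily small uniform error.

It remains to compare $\E X^k$ and $\E X'^k$ for fixed $k$. Each is an integral, over $\nu_1,\dots,\nu_k$, of the expectation of a bounded Lipschitz function. Its argument is $(\ip a{\mu+\nu_j})_{j\le k}$ in one case and $(\ip a\mu+\ip G{\nu_j})_{j\le k}$ in the other. These vectors have bounded second moments. Apply (i) to $(\sum_jt_j)\mu$ and $\sum_jt_j\nu_j$. It shows that their characteristic functions differ by $O(\varepsilon)$ on compact sets. By tightness and L\'evy's theorem, the expectations differ by $o_\varepsilon(1)$, uniformly. Summing over the $p$ exchanges proves (ii).
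\end{proof}

\begin{proof}[Proof of Lemma~\ref{gordon}]
We use the inequality of \citet{gordon88}, in the form given by \citet{toh15}. Let $\Gamma$ be a standard Gaussian matrix and let $\Psi$ be continuous. For $(\nu,t)$ and $u$ ranging over compact sets,
\[\P\Big(\min_{\nu,t}\max_u\{u^\top\Gamma\nu+\Psi(t,u)\}<c\Big)\le2\P\Big(\min_{\nu,t}\max_u\{|\nu|\bg^\top u-|u|\ip G\nu+\Psi(t,u)\}\le c\Big).\]
If the sets are convex and $\Psi$ is convex--concave, the same holds with $>c$ on the left and $\ge c$ on the right. Take $(\Gamma\nu)_l=\ip{G_l}\nu$, $|u|\le1$ and $\Psi=u^\top(y-t)$. Let $t$ range over the intersection of $\mathcal S$ with a ball. As the radius tends to infinity, the two min--max values become $\mathcal D$ and $\mathcal D'$.
\end{proof}

\section{Proofs of the Anti-concentration Bounds}
\begin{proof}[Proof of Lemma~\ref{flat}]
The $\ell$-flat vectors form a polytope whose vertices are the uniform distributions on $\ell$-element sets. At a vertex, the variables $\ell\omega_j$ are independent and chi-squared, with at least $\ell-r+1$ degrees of freedom. Let $\varpi=\P(\chi^2_{\ell-r+1}<\lambda'\ell)$. The probability that some vertex has at least $\varepsilon^2q/2$ indices with $\omega_j<\lambda'$ is at most
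\[p^\ell\,2^q\,\varpi^{\varepsilon^2q/2}.\]
If $\ell=r=1$, this tends to zero for a small constant $\lambda'$. In the other case it tends to zero for $\lambda'=1-\varepsilon/2$, because $\varpi\le e^{-c\ell}$ and $\log p=o(q)$.

Each $\omega_j$ is a minimum of linear functions of $\pi$, so $\sum_j(1-\omega_j(\pi)/\lambda')_+$ is convex. Whp it is at most $\varepsilon^2q/2$ at every vertex, and hence on the whole polytope. Every $j$ with $\omega_j<\lambda'(1-\varepsilon/2)$ contributes at least $\varepsilon/2$ to the sum. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{spread}]
\emph{Step 1: decoupling.} Put $\theta=c_0^2$ and $q=\lfloor n/3\rfloor$. By convexity, for large $n$ at least $\theta n^3$ ordered triples $(i,j,j')$ of distinct points have $ij,ij'\in\cE$. Averaging over relabellings of the points, we may assume that
\[F=\big\{(i,j)\in\{1,\dots,q\}^2:\{i,q+j\}\in\cE,\ \{i,2q+j\}\in\cE\big\}\]
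has at least $\theta q^2$ elements. Put $U_{il}=z_{il}$ and $V_{jl}=(z_{q+j,l}-z_{2q+j,l})/\sqrt2$. Then
\[d_{i,q+j}-d_{i,2q+j}=-2\sqrt2\,(Z(w)+B)_{ij}.\]
Here $B$ lies in a fixed space, spanned by the arrays that are constant in each column and by $s$ further arrays. If the asserted inequality fails at $(v,w,h)$, then $\sum_F|Z(w)+B|\le\delta n^2$. By \eqref{norm}, whp $|Z(x)|_1\le Cq^2|x|$ for all $x\in\R^p$. Below, $C$ depends only on $c_0$.

\emph{Step 2: choosing a scale.} Let
\[k_0=0,\qquad k_1=\lfloor n^{2/3}\rfloor,\qquad k_2=\lfloor n^{4/3}\rfloor,\qquad k_3=\lfloor\eta n^2\rfloor.\]
We will choose constants $1=t_0,t_1,t_2,t_3$ in this order, with $t_{b+1}\le t_b/4$. We then choose $\eta\in(0,1)$, and finally $\delta<t_3\sqrt\eta$. This makes $T_{k_3}(w)\le|w|_1/\sqrt{k_3+1}<t_3$. So there is $b\in\{0,1,2\}$ with
\[T_{k_b}(w)\ge t_b,\qquad T_{k_{b+1}}(w)<t:=t_{b+1}.\]
Choose $w'$ with $|w-w'|\le2t$ from a $t$-net of the $k_{b+1}$-sparse vectors in the unit ball. Then $T_{k_b}(w')\ge t_b/2$ and $\sum_F|Z(w')+B|\le Ctq^2$. For $b=0,1,2$ respectively, set
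\[(\ell,r)=(1,1),\qquad(\lfloor n^{3/5}\rfloor,\lfloor n^{1/2}\rfloor),\qquad(\lfloor n^{5/4}\rfloor,q),\]
and put $D=qr$. For large $n$, the tail distribution $\pi$ of $w'$ beyond its $k_b$ largest entries is $\ell$-flat. The logarithm of the size of the net is at most $k_{b+1}\log(3en^2/(tk_{b+1}))$. This is $o(D)$ for $b=0,1$. For $b=2$ it is at most $D/4$ once $\eta$ is small.

\emph{Step 3: choosing a group.} By Lemma~\ref{flat}, there is $\lambda_0=\lambda_0(\theta)>0$ such that all but $\theta q/4$ columns are \emph{good}, meaning that $\omega_j(\pi)\ge\lambda_0$. Hence at least $\theta q^2/2$ elements of $F$ lie in good columns of complete groups. At least $\theta q/(4r)$ of these groups contain $\theta D/4$ or more such elements. By Markov's inequality, one of them also satisfies
\[\sum_{F'}|Z(w')+B|\le CtD,\qquad\sum_{F'}|Z(w')|\le CD,\]
where $F'$ is the part of $F$ in that group.

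The restriction of $B$ to $F'$ thus has $|\cdot|_1$ norm at most $CD$. It lies in a fixed space of dimension at most $r+s=o(D)$. Replace it, with error at most $tD$, by a point $B'$ of a net of size $e^{o(D)}$. By Markov's inequality again, at least $\theta D/8$ entries in good columns satisfy $|Z_{ij}(w')+B'_{ij}|\le Ct$.

\emph{Step 4: the union bound.} Fix $w'$, the group and $B'$, and condition on $V$. By \eqref{cond}, each entry in a good column has conditional standard deviation at least $t_b\sqrt{\lambda_0}/2$. The event at the end of Step~3 therefore has probability at most $2^D(Ct/t_b)^{\theta D/8}$. We choose $t=t_{b+1}$ so small that this is at most $e^{-D}$. For each $b$, there are at most $qe^{D/4+o(D)}$ choices of $w'$, the group and $B'$. The total probability tends to zero.
\end{proof}

\end{document}
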